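# An Approximation Scheme for Preemptive Weighted Flow Time on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial time approximation scheme (PTAS) for minimizing weighted flow time on any fixed number $m$ of identical or uniformly related machines, when jobs can be preempted and can migrate. The algorithm is deterministic, uses no extra speed, and places no restriction on release dates, processing times, weights or speeds. For $n$ jobs its running time is $n^{(m/\epsilon)^{O(1)}}$ times a polynomial in the input length. A PTAS was known for a single machine, but for two or more machines the known schemes take quasi-polynomial time. The proof shows that a near-optimal schedule can be cut recursively so that the long jobs released in each part are essentially the largest jobs of each weight. Such a set has a description of logarithmic length, which suffices for dynamic programming.

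## 1. INTRODUCTION

Jobs arrive over time and must be processed on $m$ machines. The flow time of a job is the time from its release to its completion, and the goal is to minimize the weighted sum of flow times. We study the offline problem in which a job may be interrupted and later resumed on any machine. It is strongly NP-hard already for $m=1$ [12].

Chekuri and Khanna [7] gave the first approximation scheme for one machine. It takes quasi-polynomial time when the weights or the processing times are polynomially bounded. They closed with two questions: whether there is a PTAS, and what can be done with several machines, or even with two.

The first question has been answered. After an $O(\log\log P)$-approximation by Bansal and Pruhs [5], where $P$ is the ratio of the largest to the smallest processing time, Batra, Garg and Kumar [6] obtained a constant factor in pseudo-polynomial time. Feige, Kulkarni and Li [10] made the running time polynomial. Rohwedder and Wiese [15] reduced the factor to $2+\epsilon$, and Armbruster, Rohwedder and Wiese [1] gave a PTAS.

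Much less is known about the second question. Without weights, there is a logarithmic approximation on identical machines [13] and a polylogarithmic one on unrelated machines [4]. With weights, every online algorithm has a polynomially large competitive ratio on two machines [8]. For fixed $m$, Bansal [3] gave a quasi-polynomial scheme without migration. Armbruster, Rohwedder and Wiese [2] gave one that allows migration and unrelated machines, assuming quasi-polynomially bounded data. We know of no published polynomial time constant factor approximation for weighted flow time on two identical machines.

**Results:** We obtain a PTAS for every fixed number of machines, which may have different speeds.

**THEOREM 1.** *For every $\epsilon>0$, a $(1+\epsilon)$-approximate schedule for weighted flow time on $m$ uniformly related machines, with preemption and migration, can be computed deterministically in time $n^{(m/\epsilon)^{O(1)}}$ times a polynomial in the input length.*

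Strong NP-hardness rules out a fully polynomial scheme unless P = NP. Theorem 1 also gives a quasi-polynomial scheme when $m$ is polylogarithmic in $n$.

**Techniques:** On one machine, deadlines are feasible exactly when no interval is overloaded, and the PTAS of [1] separates these constraints by time scale. On two machines the scales interact. Finishing short jobs quickly may leave a machine idle later, because a long job can use only one machine at a time. A direct dynamic program therefore remembers exact volumes at logarithmically many scales and takes quasi-polynomial time.

Chekuri and Khanna [7] shrink their state space by showing that similar jobs can be finished almost in order of arrival. We prove a statement of the same kind for order by size, and need to group jobs only by weight. Call a job long or short according to its flow time. Near a long job we can afford to hold back a few of the largest jobs of the same weight for a moderate time. Doing so has one of two effects. Either the queue of short jobs almost empties, and we can cut the schedule at that moment, or the jobs held back can take over the late deadlines. Between cuts, the long jobs are thus contained in an inexpensive set formed by the largest jobs of each weight.

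Where the queue never empties, we cut near randomly shifted points. Few short jobs are close to such a point, so we may round them coarsely. The jobs waiting there, at all scales together, can then be described with logarithmically many bits.

Deadlines on a hierarchical grid are used as in [6, 15]. Our reduction to polynomially bounded data takes the idea of overlapping size ranges from [10] and the treatment of small weights from [7].

**Organization:** Section 2 proves the ordering lemma and Section 3 chooses the cuts. Section 4 gives the dynamic program for a discrete model. Section 5 reduces the general problem to that model, and Section 6 lists open questions.

### 1.1 Notation

Job $x$ has release date $r(x)$, size (processing time at unit speed) $p(x)$, weight $w(x)$ and completion time $C(x)$. For a set $S$ of jobs, $p(S)$ and $w(S)$ denote sums, and $S[I]$ is the set of jobs of $S$ released in $I$. We assume that $1/\epsilon$ is an integer, at least 100, and prove a ratio of $1+O(\epsilon)$. Put $K=m^2/\epsilon$ and $L_\ell=K^\ell$.

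Sections 2 to 4 concern *slotted instances*. Slot $t$ is the interval $[t,t+1)$. It has a capacity $\mu(t)\in\{0,\dots,m\}$, which is zero outside $[0,T)$. Release dates are distinct integers in $[0,T)$, and sizes are integers greater than $2K^2$. Weights are integers in $[1,W]$ and take $\Lambda=O(\log(2W)/\epsilon)$ distinct values.

A schedule $\sigma$ gives each job $x$ a set $\sigma(x)$ of $p(x)$ slots, none before $r(x)$, with at most $\mu(t)$ jobs in slot $t$. We assume that a schedule exists. The *occupancy* of a slot is the number of jobs that run in it. Job $x$ is *alive* in slot $t$ if $r(x)\le t<C(x)$, and it *waits* there if it is alive and does not run.

Let $N=nTW$. A *short code* for an object is a string of $(m/\epsilon)^{O(1)}\log N$ bits from which a fixed procedure, given only the instance, computes the object in time $N^{(m/\epsilon)^{O(1)}}$. An algorithm can enumerate all objects with short codes within the same time bound.

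## 2. SIZE ORDERED SCHEDULES

In this section and the next we modify an optimal schedule. The algorithm never carries out these modifications.

Let $H$ be the least integer with $L_H\ge T$. An *$\ell$-cell* is an interval $[iL_\ell,(i+1)L_\ell)$ with $i$ an integer. Let $D_\ell(x)$ be the right end of the $\ell$-cell following the one that contains $r(x)$, so that
$$L_\ell<D_\ell(x)-r(x)\le 2L_\ell .$$
We maintain a deadline $d(x)\ge C(x)$ for each job and bound $\mathrm{cost}(d)=\sum_x w(x)(d(x)-r(x))$. The *level* $\lambda(x)$ is the least $\ell\ge0$ with $d(x)\le D_\ell(x)$. Deadlines are *aligned* if each $d(x)$ is a multiple of $L_{\lambda(x)-2}$. To *promote* $x$ to level $\ell$ is to replace $d(x)$ by $\max\{d(x),D_\ell(x)\}$. This preserves alignment and costs at most $2L_\ell w(x)$.

We start from an optimal schedule with $d=C$, where all levels lie between 3 and $H$. The flow time of $x$ exceeds $L_{\lambda(x)-1}$. So rounding the deadlines up to aligned values changes no level and costs a factor of at most $1+1/K$.

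Order the jobs of each weight by size, breaking ties in a fixed way. The words "larger" and "smaller" refer to this order.

**DEFINITION 2.1.** *A set of jobs released in an interval $I$ is a* top set *of $I$ if, with each job, it contains all larger jobs of the same weight released in $I$. A slot is an* $\ell$-break *if at most $m$ jobs of level at most $\ell$ are alive in it.*

Unions of top sets of $I$ are top sets of $I$. If $S$ is a top set of $I$ and $I'\subseteq I$, then $S[I']$ is a top set of $I'$.

**LEMMA 1.** *There are a schedule with aligned deadlines $d$ and levels between 3 and $H$, partitions $\Pi_0,\dots,\Pi_H$ of the time line into intervals called* pieces, *and job sets $U_0\supseteq\dots\supseteq U_H=\emptyset$, with the following properties.*

1. *$\Pi_\ell$ refines the $\ell$-cells and refines $\Pi_{\ell+1}$. The union of two consecutive pieces of $\Pi_\ell$ in the same $\ell$-cell contains an $\ell$-break.*
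2. *$U_\ell$ contains all jobs of level at least $\ell+3$, and $U_\ell[I]$ is a top set of $I$ for every $I\in\Pi_\ell$.*
3. *$\mathrm{cost}(d)\le(1+O(\epsilon))\mathrm{OPT}$, and $\Phi:=\sum_\ell L_{\ell+1}w(U_\ell)=O(\epsilon)\mathrm{OPT}$.*

By the first property, an $\ell$-cell without an $\ell$-break is a single piece. Also, an interval without an $\ell$-break meets at most three pieces of $\Pi_\ell$ in each $\ell$-cell.

### 2.1 Exchanges

Suppose that $a$ waits and $b$ runs in slot $t$, and that $a$ runs and $b$ does not in a later slot $t'$. An *exchange of $a$ with $b$ from $t$* moves $a$ from $t'$ to $t$ and $b$ from $t$ to $t'$. It preserves occupancies.

**LEMMA 2.** *Let $X$ be a nonempty set of jobs that run before time $\beta$. Let $t_b$ be the last slot of $b\in X$ before $\beta$, and let $t^*=\min_{b\in X}t_b$. Suppose that $a\notin X$ waits in $t^*$, and that for no $b\in X$ is there an exchange of $a$ with $b$ from $t_b$. Then $C(a)>\beta$ and $|X|\le m-1$.*

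PROOF. If $a$ ran in a slot between $t^*$ and $\beta$, it could be exchanged with the job that attains $t^*$. So $a$ waits throughout $[t^*,\beta)$, and in particular in every $t_b$. Hence every $b\in X$ runs in the last slot of $a$. $\Box$

The next lemma shows that if a set of jobs can be pushed past a given time, then almost all of any subset can be pushed past it without disturbing the rest of the set.

**LEMMA 3.** *Let $\sigma$ and $\sigma'$ have the same occupancies. Let $X$ be a set of jobs released before $\beta$ that do not run before $\beta$ in $\sigma'$, and let $X'\subseteq X$. There is a schedule $\tilde\sigma$ with the same occupancies such that:*

1. *$\tilde\sigma(x)\subseteq\sigma(x)\cup\sigma'(x)$ for $x\notin X$, and $\tilde\sigma(x)=\sigma(x)$ for $x\in X\setminus X'$;*
2. *$\tilde\sigma$ agrees with $\sigma$ in every slot in which $\sigma'$ does;*
3. *at most $m-1$ jobs of $X'$ run before $\beta$ in $\tilde\sigma$.*

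PROOF. We build a directed multigraph on the slots. For each $x\notin X$, match the slots $t\in\sigma'(x)\setminus\sigma(x)$ with the slots $t'\in\sigma(x)\setminus\sigma'(x)$, and draw an arc $t\to t'$ for each pair. To *apply* this arc is to move $x$ from $t'$ to $t$. Any subset of the arcs of $x$ can be applied.

For each $x\in X$, put a source on every slot of $\sigma(x)\setminus\sigma'(x)$ and a sink on every slot of $\sigma'(x)\setminus\sigma(x)$. No sink lies before $\beta$. Since the occupancies agree, at each slot the sources and incoming arcs are as numerous as the sinks and outgoing arcs. So there are arc-disjoint walks from all sources to distinct sinks.

Start from $\sigma$. Suppose that $m$ jobs $x_1,\dots,x_m$ of $X'$ still run before $\beta$, say $x_i$ in slot $t_i$. This is an unused source of $x_i$, and its walk ends in some slot $h_i\ge\beta$. The last arc of that walk has not been applied, so a job outside $X$ runs in $h_i$. Hence some $x_{\phi(i)}$ does not run in $h_i$.

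Take a cycle of the map $\phi$. For each $i$ on the cycle, remove $x_i$ from $t_i$, apply the arcs of its walk, and add $x_{\phi(i)}$ to $h_i$. The result is a schedule with the same occupancies in which $X'$ uses fewer slots before $\beta$. Repeat until property 3 holds. The other two properties hold throughout. $\Box$

### 2.2 Merging Pieces

We now prove Lemma 1. Let $\Pi_0$ consist of the single slots. Phase $\ell=1,\dots,H$ builds $\Pi_\ell$ by merging pieces of $\Pi_{\ell-1}$. During this phase a job is *inner* if its level is at most $\ell$, and *far* if its level is at least $\ell+3$. Each new piece $I$ will satisfy the following ordering condition.

> $(\star)$ For every far job $x$ released in $I$, at most $2m-2$ larger jobs of the same weight released in $I$ have level below $\lambda(x)$.

The condition holds for $\Pi_0$ because release dates are distinct. Until $I$ is handled in the next phase, its jobs are affected only by promotions to levels at most $\ell+2$ and by changes of the schedule. These preserve $(\star)$.

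We process each $\ell$-cell from left to right in rounds, and each round forms one piece. Let $A_1,\dots,A_q$ be the unused pieces of $\Pi_{\ell-1}$ in the cell, and put $I_k=A_1\cup\dots\cup A_k$. Define a top set $Q_k$ of $I_k$ as follows. If $n'$ far jobs of some weight are released in $I_k$, then $Q_k$ contains the $2mn'$ largest jobs of that weight released in $I_k$, or all of them if there are fewer. Let $D$ be the common value of $D_\ell(x)$ for the jobs released in the cell. Inner jobs released in or before the cell finish by $D$.

Let $\sigma$ be the schedule at the start of the round. Call $k$ *good* if there are a set $R$ and a schedule $\sigma'$ such that:

- $R$ is the union of $Q_k$ and at most $m-1$ of the sets $Q_1,\dots,Q_k$;
- $\sigma'$ has the same occupancies as $\sigma$ and agrees with it from time $D$ on;
- no job outside $R$ finishes later in $\sigma'$ than in $\sigma$;
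- at most $2m-2$ jobs of $Q_k$ run in $I_k$ in $\sigma'$.

**Step 1.** Let $k$ be the largest good index. If no index is good, take $k=1$, $R=Q_1$ and $\sigma'=\sigma$. The new piece is $I_k$. Promote $R$ to level $\ell+1$ and adopt $\sigma'$, which then meets all deadlines.

**Step 2.** If $k<q$, promote $Q_{k+1}$ to level $\ell+1$. As long as possible, exchange an inner job with a job of $R\cup Q_{k+1}$ from a slot of $I_{k+1}$. Only slots before $D$ are involved, so deadlines are met. The process ends because jobs of $R\cup Q_{k+1}$ only move later. Call the result $\sigma''$.

We claim that $I_{k+1}$ now contains an $\ell$-break. Otherwise an inner job waits in each of its slots. By Lemma 2, the set $E$ of jobs of $R\cup Q_{k+1}$ that run in $I_{k+1}$ has at most $m-1$ members. Apply Lemma 3 to $\sigma$ and $\sigma''$, with $\beta$ the right end of $I_{k+1}$ and
$$X=(R\cup Q_{k+1})\setminus E,\qquad X'=Q_{k+1}\setminus E.$$
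In the resulting schedule at most $2m-2$ jobs of $Q_{k+1}$ run in $I_{k+1}$, and no job outside $Q_{k+1}\cup E$ finishes later than in $\sigma$. The set $E$ is covered by at most $m-1$ of the sets $Q_j$. So $k+1$ is good, a contradiction.

**Step 3.** If $k$ is good, repeat the following *swap* as long as possible. Take a job $y\in Q_k$ that does not run in $I_k$, and a smaller far job $x$ of the same weight, released in $I_k$, with $\lambda(x)>\lambda(y)$. Let $\beta$ be the right end of $I_k$. All $p(y)\ge p(x)$ slots of $y$ lie at or after $\beta$. So the slots of $x$ from $\beta$ on that $y$ does not use can be traded for equally many slots of $y$ that $x$ does not use. Make this trade and interchange $d(x)$ and $d(y)$.

Both new deadlines are met, and the cost is unchanged. The two jobs lie in the same $\ell$-cell and have level above $\ell$, so their levels are interchanged too. The process ends because each swap moves a higher level to a larger job.

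At the end of the round, $(\star)$ holds for $I_k$ and all far jobs released in $I_k$ belong to $Q_k$. To see this, let $x$ be one of $n'$ far jobs of its weight released in $I_k$.

- Suppose that $k$ is good. If $x\notin Q_k$, then at least $2mn'-(2m-2)>n'$ larger jobs of its weight in $Q_k$ do not run in $I_k$. As no swap applies, they are all far, which is impossible. So $x\in Q_k$. A larger job of the same weight and lower level then belongs to $Q_k$ and must run in $I_k$, which gives $(\star)$.
- Suppose that no index is good. Then $I_k=A_1$ inherits $(\star)$ from the previous phase. So $x$ is among the $n'+2m-2\le2mn'$ largest jobs of its weight.

We can now verify the lemma. In phase $\ell$, a job that is delayed or swapped has level above $\ell$ afterwards. Hence $\ell'$-breaks with $\ell'\le\ell$ are never destroyed, and Step 2 gives property 1.

Let $U_0$ contain all jobs. For $\ell\ge1$, let $U_\ell$ be the union of the sets $Q_k$ of the pieces $I_k$ formed in phase $\ell$ and of all sets promoted in later phases. Each of the latter is a top set of a union of pieces of $\Pi_\ell$. After phase $\ell$, the level of a job rises only if the job belongs to one of them. This gives property 2.

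Let $f_\ell$ be the weight of the jobs with initial level at least $\ell+3$. This is also the weight of the far jobs throughout phase $\ell$, since swaps only permute levels among equal weights. We have
$$\sum_{\ell\ge0}L_{\ell+1}f_\ell\le\sum_x 2w(x)L_{\lambda(x)-2}\le \frac{2\,\mathrm{OPT}}{K},$$
where $\lambda$ denotes initial levels. In a round, $w(R)$ is at most $2m^2$ times the far weight of the new piece. Also, $w(Q_{k+1})$ is at most $2m$ times the far weight of this piece and the next. So phase $\ell$ promotes weight at most $6m^2f_\ell$. The cost of all promotions and the sum $\Phi$ are both $O(\sum_\ell m^2L_{\ell+1}f_\ell)=O(\epsilon)\mathrm{OPT}$. This proves Lemma 1. $\Box$

## 3. PARTITIONING THE TIME LINE

We next enlarge the sets $U_\ell$ to sets with short codes. We then choose nested families of cut points that are crossed by few distinct deadlines.

### 3.1 Randomized Rounding of Top Sets

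Let $S$ be a top set of $I$ and let $\gamma>0$. For each weight $\omega$, let $S_\omega$ be the jobs of $S$ with that weight, and put $k_\omega=\lfloor w(S_\omega)/\gamma\rfloor$. Let $S^\gamma$ consist of the $\lfloor(k_\omega+1)\gamma/\omega\rfloor$ largest jobs of each weight $\omega$ released in $I$, or all of them if there are fewer. Then $S^\gamma$ is a top set determined by $I$, $\gamma$ and the vector $k$, and
$$S\subseteq S^\gamma,\qquad w(S^\gamma)\le w(S)+\Lambda\gamma,\qquad \sum_\omega k_\omega\le w(S)/\gamma .$$
We also set $\emptyset^0=\emptyset$. Since $\ln(1+u)\le\sqrt u$, the number of vectors $k$ with sum at most $b$ is
$$\binom{\Lambda+\lfloor b\rfloor}{\Lambda}\le \exp\bigl(2\sqrt{\Lambda b}\bigr).\tag{1}$$
Define $\mathrm{round}(S)=S^\gamma$ with $\gamma=w(S)/\Lambda$. This set has weight at most $2w(S)$, and by (1) it has a short code.

Choose $\xi\in\{0,\dots,L_H-1\}$ uniformly at random. The *height* $h(z)$ of an integer $z$ is the largest $h\le H$ with $z\equiv\xi\pmod{L_h}$. For $0\le\rho\le h(z)-7$, the *zone* $Z_\rho(z)$ is the union of the $\rho$-cells that meet $[z-3L_{\rho+3},z+3L_{\rho+3}]$. It has at most $7K^3$ cells and lies within distance $4L_{\rho+3}$ of $z$. The zones of one point $z$ increase with $\rho$. For fixed $\rho$, the zones of different points are disjoint.

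We first round all zones of a point together. For a point $z$ of height $h\ge 7$, write $i=h-7-\rho$ and define
$$c(z)=\sum_{\rho=0}^{h-7}4^{i}L_{\rho+4}\,w(U_\rho[Z_\rho(z)]),\qquad \gamma_\rho(z)=\frac{2^{-i}c(z)}{7K^3\Lambda L_{\rho+4}} .$$
For every $\rho$-cell $I\subseteq Z_\rho(z)$ that is a single piece of $\Pi_\rho$, replace $U_\rho[I]$ by $U_\rho[I]^{\gamma_\rho(z)}$. The vector $k$ used here satisfies
$$\sum_\omega k_\omega\le 7K^3\,2^{-i}\Lambda.\tag{2}$$
Call the resulting sets $\hat U_\rho$.

Next put $V_H=\emptyset$ and define, for decreasing $\ell$ and every $I\in\Pi_\ell$,
$$V_\ell[I]=\mathrm{round}\bigl(\hat U_\ell[I]\cup V_{\ell+1}[I]\bigr).\tag{3}$$
The argument of $\mathrm{round}$ is a top set of $I$, because the partitions are nested.

The *rank* $\rho(x)$ is the largest $\ell$ with $x\in V_\ell$. Call $x$ a *zone job* if it is released in some zone $Z_{\rho(x)}(z)$. Promote every job to level $\rho(x)+1$, and every zone job to level $\rho(x)+4$. Since $x\notin U_{\rho(x)+1}$, its level was at most $\rho(x)+3$ before this. Therefore
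$$\rho(x)+1\le\lambda(x)\le\rho(x)+4,\qquad d(x)-r(x)>L_{\rho(x)+1}.\tag{4}$$
Zone jobs have $d(x)-r(x)>L_{\rho(x)+4}$, and all other jobs have $\lambda(x)\le\rho(x)+3$. The deadlines are now final, and all are at most $T'=2L_H$.

**LEMMA 4.** *The expected cost of these promotions is $O(\Phi)$.*

PROOF. Let $\Delta=\sum_\rho L_{\rho+4}w(\hat U_\rho\setminus U_\rho)$. The choice of $\gamma_\rho(z)$ gives $\Delta\le2\sum_zc(z)$. A fixed release date lies in a zone $Z_\rho(z)$ with $h(z)=\rho+7+i$ with probability at most $9K^{-4-i}$. Hence
$$\mathbf E\Bigl[\sum_zc(z)\Bigr]\le\sum_\rho L_{\rho+4}w(U_\rho)\sum_{i\ge0}9\cdot4^iK^{-4-i}\le\Phi .$$

Let $\Psi=\sum_\ell L_{\ell+1}w(V_\ell)$. By (3), $w(V_\ell)\le2w(\hat U_\ell)+2w(V_{\ell+1})$, so $\Psi\le4(\Phi+\Delta)$. The promotions to level $\rho(x)+1$ cost at most $2\Psi$.

For the zone jobs, let $Z^+_\rho$ be the union of the $(\rho+3)$-cells that meet some zone $Z_\rho(z)$. It is a union of pieces of each of $\Pi_\rho$, $\Pi_{\rho+1}$ and $\Pi_{\rho+2}$. Applying (3) three times gives
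$$w(V_\rho[Z^+_\rho])\le14\,w(U_\rho[Z^+_\rho])+8\sum_{j=0}^2w(\hat U_{\rho+j}\setminus U_{\rho+j})+8\,w(V_{\rho+3}).$$
A fixed release date lies in $Z^+_\rho$ with probability at most $11K^{-4}$. Multiplying by $2L_{\rho+4}$ and summing over $\rho$ bounds the expected cost by $O(\Phi+\mathbf E[\Delta]+\mathbf E[\Psi])=O(\Phi)$. $\Box$

Fix a value of $\xi$ for which the cost is at most its expectation. Then $\mathrm{cost}(d)\le(1+O(\epsilon))\mathrm{OPT}$.

### 3.2 Cut Points

We change the schedule one last time. As long as possible, exchange a job $a$ with a job $b$ of higher level, provided that $b$ still meets its deadline and that no $\ell$-break is destroyed, for any $\ell$. The process ends because $\sum_x\lambda(x)\sum_{t\in\sigma(x)}t$ increases. Neither these exchanges nor the promotions above affect property 1 of Lemma 1.

Call a slot *$\ell$-light* if at most $2m$ jobs of level at most $\ell$ are alive in it. Every slot is $0$-light. An $\ell$-break or an $\ell$-light slot is $\ell'$-light for all $\ell'\le\ell$.

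**LEMMA 5.** *Let $X$ be a nonempty set of jobs of level above $\ell$ that run before $\beta$ and have deadlines at least $\beta+2L_\ell$. Define $t^*$ as in Lemma 2. If $t^*$ is not $\ell$-light, then $|X|\le m-1$ and $\beta-t^*\le2L_\ell$.*

PROOF. Let $t'$ be the first $\ell$-break after $t^*$. More than $2m$ jobs of level at most $\ell$ are alive in $t^*$. So one of them, $a$, waits in $t^*$ and is not alive in $t'$. Also $C(a)\le t^*+2L_\ell$.

An exchange of $a$ with $b\in X$ from $t_b$ would respect the deadline of $b$. It could make $b$ newly alive only strictly between $t^*$ and $t'$, where there is no $\ell'$-break with $\ell'\ge\ell$. Breaks of lower levels do not count $b$. Such an exchange would have been performed, so none exists, and Lemma 2 applies. $\Box$

We now attach a cut point $\tau(z)$ to every integer $z$. If $h(z)<7$, put $\tau(z)=z$. Otherwise let $\rho^*$ be the largest $\rho\le h(z)-7$ such that $Z_\rho(z)$ contains a $\rho$-light slot, and let $\tau(z)$ be the left end of such a slot. Thus $|\tau(z)-z|\le4L_{\rho^*+3}$.

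The ranks $\rho$ with $\rho^*<\rho\le h(z)-7$ are *frozen* at $z$. A job $x$ is *held* by $z$ if its rank is frozen at $z$, it is released in $Z_{\rho(x)}(z)$, and $r(x)<\tau(z)$. A job is held by at most one point. A held job is a zone job, so $d(x)\ge\tau(z)+L_{\rho(x)+1}$.

**LEMMA 6.** *At most $m-1$ jobs held by $z$ run before $\tau(z)$. The set of jobs held by $z$, together with their ranks, has a short code.*

PROOF. Let $X$ be the set of held jobs that run before $\beta=\tau(z)$. Suppose that it is nonempty, and let $b$ attain $t^*$. Since $r(b)\le t^*<\beta$, the slot $t^*$ lies in $Z_{\rho(b)}(z)$. Let $\rho\le\rho(b)$ be the least frozen rank with $t^*\in Z_\rho(z)$. Then $t^*$ is not $\rho$-light, and Lemma 5 for the set $\{b\}$ gives $\beta-t^*\le2L_\rho$.

If $\rho-1$ were frozen too, we would have $|t^*-z|\le2L_\rho+4L_{\rho+1}\le3L_{\rho+2}$, and hence $t^*\in Z_{\rho-1}(z)$. So $\rho=\rho^*+1$. Lemma 5 now applies to all of $X$ with $\ell=\rho$, and gives $|X|\le m-1$.

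For the code, let $h=h(z)$ and assume that some rank is frozen. Then $h-7$ is frozen, so $Z_{h-7}(z)$ contains no $(h-6)$-break and meets $O(K^2)$ pieces of $\Pi_{h-6}$. We record $V_{h-6}$ on these pieces, each by its short code. We also record $z$, $h$, $\rho^*$, $\tau(z)$ and the integer $c(z)$.

For frozen $\rho$, each $\rho$-cell $I$ of $Z_\rho(z)$ has no $\rho$-break and is a single piece. So $\hat U_\rho[I]$ is determined by its vector $k$. By (1) and (2), the logarithm of the number of choices for all these vectors together is at most
$$\sum_{i\ge0}7K^3\cdot2\Lambda\sqrt{7K^3\,2^{-i}}=K^{O(1)}\Lambda .$$
We record the choice. Equation (3) then computes $V_\rho[Z_\rho(z)]$ for the frozen ranks in decreasing order. This determines the held jobs and their ranks. $\Box$

A held job that does not run before $\tau(z)$ is *moved by $z$*, and we put $\hat r(x)=\tau(z)$. For all other jobs put $\hat r(x)=r(x)$. No job runs before $\hat r(x)$, and
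$$d(x)\ge\hat r(x)+L_{\rho(x)+1}.\tag{5}$$
By Lemma 6, the jobs moved by $z$ and their ranks have a short code.

For $\ell<H$, let $\Gamma_\ell$ consist of the integers in $[0,T']$ that are ends of $\ell$-light slots or equal $\tau(z)$ for some $z$ with $h(z)\ge\ell$. Put $\Gamma_H=\{0,T'\}$. Then $\Gamma_0\supseteq\dots\supseteq\Gamma_H$, and $\Gamma_0$ contains every integer in $[0,T']$.

An *$\ell$-block* is the interval between two consecutive points of $\Gamma_\ell$. For $\ell<H$, a block is a single slot or has no $\ell$-light slot. Points of height exactly $\ell<H$ are at most $2L_\ell$ apart, and each is within $4L_{\ell-4}$ of its cut point. So every $\ell$-block has length at most $3L_\ell$.

**LEMMA 7.** *Let $\ell<H$ and $\tau\in\Gamma_\ell$.*

1. *The jobs with $\rho(x)\le\ell$ and $\hat r(x)<\tau<C(x)$ have $O(K^5)$ distinct deadlines.*
2. *The set $M_\ell(\tau)=\{x:\rho(x)\le\ell,\ r(x)<\tau\le\hat r(x)\}$ has a short code.*

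PROOF. By (4) and alignment, a job of rank $\rho$ with $r(x)<\tau<C(x)$ has a deadline in $(\tau,\tau+2L_{\rho+4}]$ that is a multiple of $L_{\rho-1}$. So each rank contributes at most $2K^5$ deadlines.

Suppose that $\tau$ is an end of an $\ell$-light slot. Jobs of rank at most $\ell-4$ have level at most $\ell$, so at most $2m$ of them cross $\tau$. Four ranks remain, which gives the first claim. If $x\in M_\ell(\tau)$ were moved by $z'$, then both slots next to $\tau$ would lie in $Z_{\rho(x)}(z')$. This zone has no $\rho(x)$-light slot, so $M_\ell(\tau)$ is empty.

Now suppose that $\tau=\tau(z)$ with $h=h(z)\ge\ell$. Each of the at most seven ranks in $(h-7,h]$ contributes $2K^5$ deadlines. For each of them, at most one zone $Z_\rho(z')$ contains $\tau$, so at most one point $z'$ contributes to $M_\ell(\tau)$. If $h\ge7$, the ranks up to $\rho^*$ are covered by the previous paragraph, since $\tau$ is an end of a $\rho^*$-light slot.

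It remains to treat a rank $\rho$ frozen at $z$. Then $\tau\in Z_\rho(z)$, so only $z$ contributes jobs of this rank to $M_\ell(\tau)$. Let $x$ have rank $\rho$ and $r(x)<\tau<C(x)$. If $x$ were not a zone job, then $r(x)\ge\tau-2L_{\rho+3}\ge z-3L_{\rho+3}$, which would put its release date in $Z_\rho(z)$. So $x$ is released in some zone $Z_\rho(z')$. Since $\tau-r(x)\le2L_{\rho+4}$, we have $|z-z'|<L_{\rho+7}$, and therefore $z'=z$. Thus $x$ is held by $z$. By Lemma 6, all but $m-1$ such jobs, over all frozen ranks together, have $\hat r(x)=\tau$.

This proves the first claim. For the second, $M_\ell(\tau)$ can be read off from the codes of at most eight points. $\Box$

## 4. A PTAS FOR SLOTTED INSTANCES

### 4.1 Bags and Segments

A *bag* is a group of jobs with a common deadline $d$, built by a sequence of operations in time order. An operation either *inserts* a job $x$ at an integer time $t\ge r(x)$, or *serves* a slot $t<d$ with $\nu\le m$ machines. A slot is served at most once, after the insertions at time $t$.

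The *deficit* of a subset $S$ of the bag is $p(S)$ minus the sum, over all services, of $\min\{\nu,n_S\}$. Here $n_S$ is the number of jobs of $S$ inserted before that service. By the max-flow min-cut theorem, the services can complete all jobs of the bag, each after its insertion, exactly when no subset has positive deficit.

The *state* of a bag is the vector $v=(v_1,\dots,v_m)$, where $v_k$ is the largest deficit of a subset $S$ with $\min\{|S|,m\}=k$, or $-\infty$ if there is none. Put $v_0=0$. The new state depends only on the old state and the operation:

- Inserting a job of size $p$ replaces $v_k$ by $\max\{v_k,v_{k-1}+p\}$ for $k<m$, and $v_m$ by $\max\{v_m,v_{m-1}\}+p$.
- Serving a slot with $\nu$ machines replaces $v_k$ by $v_k-\min\{k,\nu\}$.

The *empty* state has all entries $-\infty$. A state is *satisfied* if no entry is positive. There are $N^{O(m)}$ states.

We express the schedule of Section 3 in terms of bags. Form a sequence of *steps* as follows. For $t=0,\dots,T'-1$, list a step for slot $t$. Follow it by a step $(\ell,t+1)$ for each $\ell<H$ with $t+1\in\Gamma_\ell$, in increasing order of $\ell$.

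Let $x$ have rank $\rho$, and let $\beta$ be the right end of the $\rho$-block that contains $\hat r(x)$. If $x$ runs before $\beta$, insert it in the step of its first slot. Otherwise insert it in step $(\rho,\beta)$, at time $\beta$.

The *span* of a job is the run of steps from its insertion to its last slot. Two jobs with the same deadline go into the same bag if their spans share a step, and we take the transitive closure. Each bag is served in each slot with as many machines as it has jobs running there. Every bag ends in a satisfied state. A bag is *open* in a run of steps if it has operations both inside and outside the run.

Let $\ell<H$, and let $\alpha<\beta$ be points of $\Gamma_\ell$ such that $[\alpha,\beta)$ lies in one $(\ell+1)$-block. The *segment* $(\ell,\alpha,\beta)$ is the run of steps from slot $\alpha$ through step $(\ell,\beta)$. Every segment splits into two parts:

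- If $\Gamma_\ell$ has a point strictly between $\alpha$ and $\beta$, it splits there into two segments.
- Otherwise it splits into the segment $(\ell-1,\alpha,\beta)$ and the step $(\ell,\beta)$. For $\ell=0$, the first part is the step of slot $\alpha$.

Starting from $(H-1,0,T')$, we obtain a binary tree whose leaves are the steps.

**LEMMA 8.** *For every segment and every step, the set of jobs inserted in it has a short code. There is a bound $B=O(K^5)$ such that at most $B$ bags are open in any segment, and at most $B$ bags have an operation in any step.*

PROOF. Consider a segment $(\ell,\alpha,\beta)$, and let $Y$ be its $(\ell+1)$-block, with right end $\beta_Y$. Call a job a *guest* if it has rank above $\ell$, runs in $Y$, and has deadline at least $\beta_Y+2L_{\ell+1}$. There are at most $m$ guests. This is clear if $Y$ is a single slot or $\ell+1=H$, and otherwise it follows from Lemma 5.

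A job of rank $\rho>\ell$ that is inserted in the segment is inserted at its first slot. Then $Y$ lies in the $\rho$-block containing $\hat r(x)$, so $\beta_Y\le\hat r(x)+3L_\rho$. By (5), the job is a guest.

The jobs of rank at most $\ell$ inserted in the segment are those with $\hat r(x)\in[\alpha,\beta)$. They form the set
$$\Bigl(\{x\notin V_{\ell+1}: r(x)\in[\alpha,\beta)\}\cup M_\ell(\alpha)\Bigr)\setminus M_\ell(\beta).$$
If $\ell+1=H$, then $V_{\ell+1}$ is empty. Otherwise $Y$ meets at most four $(\ell+1)$-cells and at most three pieces of $\Pi_{\ell+1}$ in each, so $V_{\ell+1}[Y]$ has a short code. Together with Lemma 7 and a list of guests, this gives a short code for the inserted jobs.

An open bag contains a job $x$ whose span crosses an end of the segment. At most two bags with the same deadline do so, and it suffices to count deadlines. If $\rho(x)\le\ell$, then $\hat r(x)<\tau<C(x)$ for $\tau=\alpha$ or $\tau=\beta$, and Lemma 7 applies.

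If $\rho(x)>\ell$, the deadline is a multiple of $L_\ell$ and exceeds $\alpha$. Only $O(K^5)$ such values are at most $\beta_Y+2L_{\ell+4}$. Suppose that the deadline is larger, and take a job $y$ of the bag that is inserted or runs in the segment. It is released before $\beta$, so by (4) its rank exceeds $\ell$. Hence $y$ is a guest, and there are at most $m$ deadlines of this kind.

Finally, the step of a slot involves at most $m$ jobs. A step $(\rho,\beta)$ inserts only jobs of rank $\rho$ with $r(x)<\beta<C(x)$. They have at most $2K^5$ deadlines, with one bag for each. Their set is the difference of the sets inserted in the parent and in the sibling of the step, so it has a short code. $\Box$

### 4.2 Computing the Schedule

**THEOREM 2.** *A $(1+O(\epsilon))$-approximate schedule for a slotted instance can be computed in time $N^{(m/\epsilon)^{O(1)}}$.*

PROOF. The table has an entry for each tuple $(\alpha,\beta,J,\mathcal L)$. Here $0\le\alpha\le\beta\le T'$, the set $J$ of jobs has a short code, and $\mathcal L$ is a list of at most $B$ triples $(d,v,v')$, each consisting of a deadline and two states. There are $N^{(m/\epsilon)^{O(1)}}$ entries.

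A solution for an entry is a collection of operation sequences, each with a deadline, that meets the following conditions:

- Insertions take place at times in $[\alpha,\beta]$, and each job of $J$, and no other job, is inserted exactly once.
- Services take place in slots of $[\alpha,\beta)$ and together respect the capacities.
- Each triple $(d,v,v')$ of $\mathcal L$ has its own sequence, with deadline $d$, that leads from $v$ to $v'$.
- Every other sequence leads from the empty state to a satisfied state.

Inserting $x$ into a sequence with deadline $d$ costs $w(x)(d-r(x))$.

To initialize the table, consider the entries with $\beta-\alpha\le1$. For each, find the cheapest solution that uses only the listed sequences and inserts all jobs at time $\alpha$. This is done by inserting the jobs of $J$ one at a time, keeping the cheapest way to reach each tuple of states, and then trying all ways to serve the slot, if there is one.

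Solutions for adjacent intervals with disjoint job sets can be joined. We choose a partial matching between triples $(d,v,v')$ of the first and triples $(d,v',v'')$ of the second, and concatenate the matched sequences. We may then drop from the list any triples that lead from the empty state to a satisfied state. If the result belongs to an entry and is cheaper than the stored solution, we store it. We try all joins, and repeat this $(H+1)T'$ times.

By Lemma 8, every node of the tree in Section 4.1 corresponds to an entry. For a step, the list holds the bags with an operation in it, and for a segment it holds the open bags. By induction up the tree, the stored solution costs no more than the corresponding part of our structured schedule. So the entry for $[0,T']$, with all jobs and an empty list, has cost at most $\mathrm{cost}(d)\le(1+O(\epsilon))\mathrm{OPT}$.

All bags in the stored solution for this entry are satisfied. A flow computation for each bag turns it into a schedule that meets their deadlines. $\Box$

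## 5. REDUCTION TO SLOTTED INSTANCES

Normalize the speeds so that $1=s_1\ge\dots\ge s_m$, and the smallest size to be 1. Put $g(k)=s_1+\dots+s_{\min\{k,m\}}$. The *window* of a job is $[r(x),d(x))$. We use the classical feasibility criterion of Horn [11] for identical machines, and of Martel [14] and Federgruen and Groenevelt [9] for related machines.

**PROPOSITION 1.** *Deadlines can be met with preemption and migration if and only if every set $S$ of jobs satisfies*
$$p(S)\le\int g(n_S(t))\,dt,\tag{6}$$
*where $n_S(t)$ is the number of windows of $S$ that contain $t$. In that case a schedule can be found in polynomial time.*

**LEMMA 9.** *Losing a factor of $1+O(\epsilon)$, an instance with sizes in $[1,P]$ reduces to at most $n$ slotted instances with $T$ and $W$ polynomial in $n$, $P$ and $K$.*

PROOF. Feasible deadlines stay feasible if each is lowered to at most $r(x)+nP$. Indeed, the other jobs occupy the fastest machine for at most $(n-1)P$ time, so $x$ can run there instead. We may therefore split the instance at gaps of length at least $nP$ between release dates, and assume that an optimal schedule lies in $[0,n^2P]$ and has flow times at most $nP$.

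As in [7], very small weights do not matter. Raising all weights to at least $\epsilon w_{\max}/(n^2P)$ adds at most $\epsilon w_{\max}\le\epsilon\,\mathrm{OPT}$ to the optimum. Scale the smallest weight to $1/\epsilon$ and round each weight up to the form $\lceil(1+\epsilon)^i\rceil$.

Let $\delta=\epsilon/(n^2P)$ and $\eta=\delta/2$, and let $\kappa$ be the least integer above $\max\{4nP/\delta,2K^2\}$. Round release dates up to distinct multiples of $\eta$, moving each by at most $n\eta$. Round sizes up to multiples of $\eta$, and speeds down to multiples of $1/\kappa$.

Stretch an optimal schedule by a factor of $1+\delta$ and delay it by $n\eta$. At the rounded speeds, job $x$ receives at least $(1+\delta)p(x)-2nP/\kappa\ge p(x)+\eta$ work. Its completion time, rounded up to a multiple of $\eta$, grows by at most $2\epsilon$. Since all flow times are at least 1, the loss is a factor of $1+O(\epsilon)$.

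Finally, cut each period of length $\eta$ into $\kappa$ slots and measure work in units of $\eta/\kappa$. Give capacity $i$ to $\kappa(s_i-s_{i+1})$ of these slots, where $s_{m+1}=0$. As in [9],
$$\sum_i(s_i-s_{i+1})\min\{k,i\}=g(k).$$
So for deadlines at ends of periods, (6) is exactly the min-cut condition of the slotted instance. Rounding the completion times of a slotted schedule up to ends of periods therefore gives feasible deadlines. This rounding, and measuring flow times from the original release dates, add at most $\epsilon$ to each flow time. $\Box$

**LEMMA 10.** *Losing a factor of $1+O(\epsilon)$, any instance reduces in polynomial time to instances whose ratio of largest to smallest size is $(2n/\epsilon)^{O(1/\epsilon^2)}$.*

PROOF. Let $M=4n^2/\epsilon$, $c=1/\epsilon+1$ and $q=c/\epsilon$. For an offset $o\in\{0,\dots,q-1\}$ and $b\ge-1$, put $\theta_b=M^{o+bq}$. *Band $b$* consists of the jobs with $\theta_b\le p(x)<\theta_{b+1}M^c$. Each job lies in one or two bands, and it lies in two for at most $c$ offsets. So for some offset the optima of the bands sum to at most $(1+\epsilon)\mathrm{OPT}$.

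We try all offsets and solve each band separately. Let $d(x)$ be the latest completion time of $x$ in its bands, and put $F(x)=d(x)-r(x)$. For the best offset, $\sum_xw(x)F(x)\le(1+O(\epsilon))\mathrm{OPT}$. We extend these deadlines to make them feasible.

Choose $j\in\{1,\dots,c-1\}$ and put $G_b=\theta_bM^j$ for $b\ge0$. Call $x$ *short* for $b$ if $F(x)\le G_b/(4n)$, *long* if $F(x)\ge G_b/\epsilon$, and *medium* otherwise. A job is medium for at most one pair $(b,j)$. So we can choose $j$ such that medium jobs account for at most an $\epsilon$ fraction of $\sum_xw(x)F(x)$.

For each $b\ge0$, place intervals of length $n\theta_b\le G_b/(4n)$, called *marks*, with period $G_b$ and a uniformly random shift. The window of $x$ meets a mark with probability at most $(F(x)+n\theta_b)/G_b$. This is at most $1/(2n)$ for a short job and at most $2F(x)/G_b$ for a medium job. By the union bound and Markov's inequality, there is a shift for which no short job meets a mark, and the medium jobs that meet one have total weight at most
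$$\frac{6}{G_b}\sum_{x\text{ medium for }b}w(x)F(x).$$
We find such a shift by trying the $O(n)$ essentially different ones. Only polynomially many values of $b$ have a job that is not short.

If the window of $x$ meets a mark, add $3G_b$ to $d(x)$, for the largest $b$ where this happens. A long job gains at most $3\epsilon F(x)$, and the medium jobs add at most $18\epsilon\sum_xw(x)F(x)$ in total.

It suffices to check (6) for sets $S$ whose new windows have as their union an interval $[\alpha,\beta)$. Let $b\ge-1$ be least with $\beta-\alpha<\theta_{b+1}M^c$. Every job of $S$ has size at most $\beta-\alpha$. So $S$ consists of jobs of band $b$, which satisfy (6) with their old windows, and jobs of size below $\theta_b$. If $b=-1$ there are none of the latter, and we are done.

Otherwise $\beta-\alpha\ge\theta_bM^c\ge2G_b$. Take the mark of $b$ that starts in $[\beta-2G_b,\beta-G_b)$. No old window of $S$ meets it, since that window would have been extended beyond $\beta$. The new windows cover it. So the right side of (6) has gained at least $n\theta_b$, which pays for all jobs of size below $\theta_b$. $\Box$

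Lemmas 10 and 9 produce slotted instances with $N\le(nK)^{O(1/\epsilon^2)}$. Applying Theorem 2 to them, and rescaling $\epsilon$, proves Theorem 1.

## 6. CONCLUSIONS

Preemptive weighted flow time with migration has a PTAS on every fixed number of identical or related machines. The exponent of our running time grows with $m$, because both the state of a bag and the number of jobs crossing a cut do. We leave open whether there is a PTAS when $m$ is part of the input. We also leave open whether the quasi-polynomial scheme of [2] for a fixed number of unrelated machines with migration can be made polynomial. Our exchanges rely on migration and on a single order of jobs by size, so they do not apply directly to unrelated machines.
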